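# Greatest Lower Bound of Average Conditional Entropy for Given Minimum Probability of Error in a Binary Memoryless Channel

Claude

*Autonomous unpublished manuscript*

*For every memoryless channel with two input and two output letters that is neither noiseless nor useless, we determine the greatest lower bound of the average conditional entropy at a given minimum probability of block error, over all block lengths and input distributions. The proof also covers the error of list decoding and Arimoto's conditional entropies.*

Baladová [1] proved that the average conditional entropy $H$, in bits, and the minimum probability of error $f$ satisfy $H\ge 2f$, and that equality is possible for every $f\le\frac12$. Her example chooses the channel to suit $f$. In transmitting messages, however, the channel is usually given, and one chooses only the block length, the codewords and their probabilities. We find exactly how far her bound then improves, for every nontrivial binary memoryless channel. The answer is a convex polygon whose $k$-th vertex is attained by the zero word together with $k$ words of weight one. For the binary symmetric channel with crossover probability $0.1$ and $f=\frac12$, it gives about $1.452$ bits in place of $1$ bit. The improvement persists as the noise tends to zero.

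We begin with notation. Logarithms are to base 2, and

$$L(\xi)=\xi\log\xi\quad(\xi>0),\qquad L(0)=0 .$$

(1) Let the channel change 0 into 1 with probability $p$, and 1 into 0 with probability $q$, independently in different places. We assume

$$0\le q\le p,\qquad p>0,\qquad p+q<1 .$$

Every binary channel that is neither noiseless nor useless has this form after its letters are renamed. Put

$$t=\frac p{1-q},\qquad t'=\frac q{1-p},\qquad \lambda=tt' .$$

Then $0\le t'\le t<1$.

(2) Let $\mu$ be a probability distribution on $\{0,1\}^N$, where $N$ is arbitrary. Let $\nu(y/x)$ be the probability of receiving the word $y$ when $x$ is sent, and put $v(x,y)=\mu(x)\nu(y/x)$. The minimum probability of error is

$$f_\mu=1-\sum_y\max_x v(x,y).$$

(3) A *measure of uncertainty* is a real function $\eta$ of finite families $w=(w_i)$ of non-negative numbers that does not depend on the order of the terms or on zero terms. We require it to be continuous, concave, positively homogeneous of degree one, and supermodular:

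$$\eta(u\vee w)+\eta(u\wedge w)\ge\eta(u)+\eta(w).$$

Here $\vee$ and $\wedge$ are the termwise maximum and minimum. Put $\eta_\mu=\sum_y\eta\big((v(x,y))_x\big)$.

(4) The following are measures of uncertainty.

* $\eta(w)=L(\sum w_i)-\sum L(w_i)$. Here $\eta_\mu$ is the average conditional entropy $H_\mu$ of the sent word given the received one.
* $\eta(w)=\int_0^\infty(\#\{i:w_i>s\}-\ell)_+\,ds$, the sum of all terms but the $\ell$ largest. Here $\eta_\mu$ is the minimum probability of error with a list of $\ell$ words.
* $\eta(w)=\pm(\sum w_i^\alpha)^{1/\alpha}$, with the plus sign for $0<\alpha<1$ and the minus sign for $\alpha>1$. Here Arimoto's conditional entropy is $\frac\alpha{1-\alpha}\log|\eta_\mu|$, an increasing function of $\eta_\mu$.

Their concavity is standard. They are supermodular because a convex function of $\sum g(w_i)$ is supermodular for non-decreasing $g$, while $\sum L(w_i)$ contributes equally to both sides of the inequality in (3).

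(5) Let $U$ and $V$ be random variables with values $1$ and $\lambda$, where $P(U=1)=p$ and $P(V=1)=q$. Then $\mathsf EU=t$ and $\mathsf EV=t'$. The same letters with indices denote copies of them. All these variables are independent.

(6) For $k=0,1,2,\dots$ put

$$e_k=\mathsf E\,\eta(1,U_1,\dots,U_k),\qquad f_k=\frac{kt}{1+kt}.$$

Let $\Phi$ be the function on $[0,1)$ that is linear on each $[f_k,f_{k+1}]$ and satisfies $\Phi(f_k)=(1-f_k)e_k$. For the entropy,

$$\Phi(f_k)=(1-f_k)\sum_{j=0}^k\binom kj p^j(1-p)^{k-j}L\big(1+j+(k-j)\lambda\big)+\kappa f_k ,$$

where $\kappa=q\log(1/\lambda)$, and $\kappa=0$ if $q=0$.

(7) For $N\ge k$, let $\mu_k$ give probability $1/(1+kt)$ to the zero word and $t/(1+kt)$ to each of $k$ words of weight one.

When the channel is free, the greatest lower bound of the entropy is the polygon with vertices $(k/(k+1),\log(k+1))$. It is due to Kovalevskij [2], and was also found by Tebbe and Dwyer [3] and by Feder and Merhav [4]. Its first side is Baladová's bound. Analogues for other entropies were given by Morales and Vajda [5] and by Sason and Verdú [6]. These bounds make no use of the product form of the channel. Kovalevskij's polygon is the limit of $\Phi$ as $p=q\to\frac12$, and Baladová's example for $0<f<\frac12$ is $\mu_1$ with $q=0$ and $p=f/(1-f)$.

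We shall show that $\inf\{\eta_\mu:f_\mu=f\}=\Phi(f)$. Three ideas in the proof have earlier sources. Lemma 3 is a variant of the familiar decomposition of a distribution into uniform ones. The first inequality in the proof of Lemma 4 is a case of Lorentz's rearrangement inequality [7]. The pairing of words in the proof of the theorem was suggested by the down-compression of set systems [8].

**Lemma 1.** *Let $|x|$ be the number of ones in $x$, and put $a_x=\mu(x)t^{-|x|}$ and $U^x=\prod_{i:\,x_i=1}U_i$. Then*

$$\eta_\mu=\mathsf E\,\eta\big((a_xU^x)_x\big),\qquad 1=\mathsf E\sum_xa_xU^x,\qquad 1-f_\mu=\mathsf E\max_xa_xU^x .$$

*In particular, $\mu=\mu_k$ gives $f_\mu=f_k$ and $\eta_\mu=\Phi(f_k)$.*

Proof. Draw $y$ from $\nu(\cdot/0)$, which is everywhere positive. Put $U_i=1$ if $y_i=1$, and $U_i=\lambda$ otherwise. Since $(1-q)/p=1/t$ and $q/(1-p)=\lambda/t$, we have $v(x,y)=\nu(y/0)\,a_xU^x$. The three identities follow by homogeneity. For $\mu_k$ the family is $(1,U_1,\dots,U_k)/(1+kt)$, and its first term is a largest one.

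**Lemma 2.** *Put $A_k=(e_{k+1}-e_k)/t$ and $B_k=A_k(1+kt)-e_k$. Then*

$$e_j\ge A_k(1+jt)-B_k\qquad(j,k\ge0),$$

*and $\Phi(f)=\max_k\{A_k-B_k(1-f)\}$.*

Proof. Apply supermodularity to $(1,U_1,\dots,U_k,U_{k+1},0)$ and $(1,U_1,\dots,U_k,0,U_{k+2})$, and take expectations. This gives $e_{k+2}+e_k\ge2e_{k+1}$. Hence $e_j\ge e_k+(j-k)(e_{k+1}-e_k)$, which is the first assertion, with equality for $j=k,k+1$. Division by $1+jt$ shows that the line $A_k-B_k(1-f)$ contains the vertices $k$ and $k+1$ of $\Phi$ and that no vertex lies below it.

**Lemma 3.** *Let $q>0$. There are non-decreasing maps $\rho_\theta:[0,\infty)\to[0,\infty)$, $0\le\theta<1$, such that*

$$\rho_\theta(\lambda a)=\lambda\rho_\theta(a),\qquad\int_0^1\rho_\theta(a)\,d\theta=a,$$

*and the ratio of any two non-zero values of $\rho_\theta$ is an integer power of $\lambda$.*

Proof. Put $r_\theta(0)=0$. For $a>0$ let $r_\theta(a)$ be the largest number $\lambda^{\theta+j}$, with $j$ an integer, that does not exceed $a$. If $\theta$ is uniform on $[0,1)$, so is $\log_\lambda(r_\theta(a)/a)$. We may therefore take $\rho_\theta=r_\theta\big/\int_0^1\lambda^s\,ds$.

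**Lemma 4.** *Let $q>0$, and let $(b_i)$, $(c_j)$ be fixed families of non-negative numbers. In*

$$\mathsf E\,\eta\big((b_i),(c_jU)\big)$$

*replace any chosen terms $c_jU$ by $c_jU_j$, and any chosen terms $b_i$ by $b_iUV_i/\lambda$. Then this expectation does not increase, and the mean of each term is unchanged.*

Proof. The means are unchanged because $tt'=\lambda$.

Let $G,G'$ be independent, equally distributed, non-negative variables with finitely many values, and let $b,c,c'$ be fixed families. Supermodularity gives

$$\eta(b,cG,c'G)+\eta(b,cG',c'G')\ge\eta(b,cG,c'G')+\eta(b,cG',c'G).$$

Therefore

$$\mathsf E\,\eta(b,cG,c'G)\ge\mathsf E\,\eta(b,cG,c'G').\tag{$*$}$$

Apply $(*)$ to one chosen term $c_jU$ at a time, conditioning on the variables already introduced. This justifies the replacements of the first kind.

Now condition on all the $U_j$. The family has the form $(b,b',cU)$, where $b'$ consists of the chosen $b_i$. For every function $g$,

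$$\mathsf E[Ug(\lambda/U)]=pg(\lambda)+(1-p)\lambda g(1)=t\,\mathsf Eg(V).$$

We use homogeneity and this identity, then $(*)$ term by term, and then the identity again:

$$\begin{aligned}\mathsf E\,\eta(b,b',cU)&=t\,\mathsf E\,\eta(bV/\lambda,\;b'V/\lambda,\;c)\\&\ge t\,\mathsf E\,\eta\big(bV/\lambda,\;(b'_iV_i/\lambda),\;c\big)\\&=\mathsf E\,\eta\big(b,\;(b'_iUV_i/\lambda),\;cU\big),\end{aligned}$$

q.e.d.

**Lemma 5.** *Let $q>0$, let $w$ be a fixed family, and let $d\ge0$. Let $G$ be distributed as $U$ or as $V$, and let $C\in[0,1]$ be independent of $G$. Let $\varepsilon\in\{0,1\}$ be independent of $U$, with mean $s=\mathsf EC\cdot\mathsf EG/t$. Then $CG$ and $\varepsilon U$ have the same mean, and*

$$\mathsf E\,\eta(w,dCG)\ge\mathsf E\,\eta(w,d\varepsilon U).$$

Proof. We have $s\le1$ because $t'\le t$, and both means equal $st$. The function $g(z)=\eta(w,dz)-\eta(w)$ is concave and vanishes at 0. Hence $g(CG)\ge Cg(G)$ and $g(\lambda)/\lambda\ge g(1)$. Since $p\ge q$,

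$$\frac{\mathsf Eg(V)}{t'}=(1-p)g(1)+p\,\frac{g(\lambda)}\lambda\ \ge\ (1-q)g(1)+q\,\frac{g(\lambda)}\lambda=\frac{\mathsf Eg(U)}t .$$

For either distribution of $G$ we thus get

$$\mathsf Eg(CG)\ge\mathsf EC\cdot\mathsf Eg(G)\ge s\,\mathsf Eg(U)=\mathsf Eg(\varepsilon U),$$

q.e.d.

**Theorem.** *For the channel (1), every measure of uncertainty $\eta$, every $N$ and every distribution $\mu$ on $\{0,1\}^N$,*

$$\eta_\mu\ge\Phi(f_\mu).$$

Proof. Fix $k$ and put

$$\psi(w)=\eta(w)-A_k\sum_iw_i+B_k\max_iw_i .$$

By Lemmas 1 and 2 it suffices to prove

$$\mathsf E\,\psi\big((a_xU^x)_x\big)\ge0\tag{$**$}$$

for arbitrary $a_x\ge0$. For fixed $a_x$ the left side is continuous in $q$, so we may suppose $q>0$.

(I) Suppose first that each $a_x$ is zero or an integer power of $\lambda$. We prove a stronger statement. Given non-negative integers $n_x$, assign to each word $x$ one *principal* term and $n_x$ *additional* terms:

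$$a_xU^x,\qquad a_xU^xU_{x,1},\ \dots,\ a_xU^xU_{x,n_x}.$$

Call the family of all these terms a *system of length $N$*. We show by induction on $N$ that $\mathsf E\psi\ge0$ for every system.

For $N=0$ the system has the form $a\cdot(1,U_1,\dots,U_n)$. Lemma 2 gives

$$\mathsf E\psi=a\big(e_n-A_k(1+nt)+B_k\big)\ge0 .$$

Let $N\ge1$. For each $z\in\{0,1\}^{N-1}$ we *keep* one of the words $z0$, $z1$ and *drop* the other, as follows.

* If $a_{z1}\le a_{z0}$, keep $z0$. Put $W_z=a_{z0}U^z$ and $\gamma_z=a_{z1}/a_{z0}$, with $0/0=0$.
* If $a_{z1}>a_{z0}$, keep $z1$. Put $W_z=a_{z1}U^zU_N$ and $\gamma_z=a_{z0}/(\lambda a_{z1})$.

In the second case the assumption on the coefficients gives $a_{z0}\le\lambda a_{z1}$. So $0\le\gamma_z\le1$ in both cases. Moreover $W_z$, the principal term of the kept word, is a largest term of the two words for all values of the variables. The maximum of the system is therefore $\max_zW_z$.

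Condition on all variables except $U_N$, and apply Lemma 4 with $U=U_N$, choosing all terms of all dropped words. This does not increase $\mathsf E\eta$ or change the mean of the sum. Each term of the word $x$ dropped from the pair $z0,z1$ becomes

$$W_z\,C\,G .$$

Here $G$ is a new copy of $U$ in the first case and of $V$ in the second. The factor $C$ equals $\gamma_z$ for the principal term and $\gamma_zU_{x,j}$ for an additional one. Thus $C\in[0,1]$, the factors $C$ and $G$ are independent, and their variables occur neither in $W_z$ nor in any other term.

We may therefore apply Lemma 5 to these terms one at a time, conditioning on all other variables and taking $d=W_z$. Each term $W_zCG$ is replaced by $W_z\varepsilon U'$, with its own new independent $\varepsilon\in\{0,1\}$ and its own new copy $U'$ of $U$. Again $\mathsf E\eta$ does not increase, and the mean of the sum is unchanged. The maximum is still $\max_zW_z$, because $\varepsilon U'\le1$. Hence $\mathsf E\psi$ has not increased.

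Finally, condition on $U_N$ and on all the $\varepsilon$, and omit the terms with $\varepsilon=0$. What remains is a system of length $N-1$. The coefficient of $z$ is $a_{z0}$ or $a_{z1}U_N$, which is zero or an integer power of $\lambda$. The additional terms of $z$ are those of the kept word together with the terms $W_zU'$. The conditional mean of $\psi$ is non-negative by the induction hypothesis, and this completes the induction.

(II) Let the $a_x\ge0$ be arbitrary. Apply the map $\rho_\theta$ of Lemma 3 to each term of a family $w$, and average over $\theta$. The average of the sum is $\sum w_i$. The average of the maximum is $\max w_i$, because $\rho_\theta$ is non-decreasing. The average of $\eta$ is at most $\eta(w)$, by concavity. Since $U^x$ is a power of $\lambda$, we also have $\rho_\theta(a_xU^x)=\rho_\theta(a_x)U^x$. Therefore

$$\mathsf E\,\psi\big((a_xU^x)_x\big)\ge\int_0^1\mathsf E\,\psi\big((\rho_\theta(a_x)U^x)_x\big)\,d\theta .$$

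For each $\theta$, the numbers $\rho_\theta(a_x)$ satisfy the assumption of (I) after division by a common positive factor. The integrand is thus non-negative, and $(**)$ follows, q.e.d.

**Corollary 1.** *For every $f\in[0,1)$, the greatest lower bound of $\eta_\mu$ over all $N$ and all $\mu$ with $f_\mu=f$ equals $\Phi(f)$. For $f=f_k$ it is attained at every length $N\ge k$.*

Proof. The vertices are covered by Lemma 1. Let $f_k<f<f_{k+1}$. Take a random bit $S$ with $P(S=1)=\theta$. Send a word of length $k+1$ drawn from $\mu_{k+S}$, followed by $n\ge1$ copies of $S$. Call the resulting distribution $\mu$.

Let $\theta'$ be the conditional probability of $S=1$ given the last $n$ received letters. By homogeneity, $\eta_\mu=\mathsf E\Psi(\theta')$, where

$$\Psi(s)=\sum_y\eta\Big(\big((1-s)\mu_k(x)\nu(y/x)\big)_x,\ \big(s\mu_{k+1}(x)\nu(y/x)\big)_x\Big)$$

and $x,y$ range over words of length $k+1$. The function $\Psi$ is continuous, does not depend on $n$, and has $\Psi(0)=\Phi(f_k)$ and $\Psi(1)=\Phi(f_{k+1})$.

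We have $\mathsf E\theta'=\theta$. The quantity $\mathsf E\min(\theta',1-\theta')$ is the least probability of error in deciding $S$ from $n$ repetitions. Since $p\ne1-q$, it tends to zero uniformly in $\theta$. The difference between $\Psi$ and its chord is continuous and vanishes at 0 and 1. Hence, uniformly in $\theta$,

$$\eta_\mu\to(1-\theta)\Phi(f_k)+\theta\Phi(f_{k+1}).$$

The same argument for lists of size one gives $f_\mu\to(1-\theta)f_k+\theta f_{k+1}$ uniformly.

For each $n$, the error $f_\mu$ varies continuously from $f_k$ to $f_{k+1}$ as $\theta$ goes from 0 to 1. Choose $\theta=\theta_n$ with $f_\mu=f$. Then $\eta_\mu\to\Phi(f)$, q.e.d.

**Corollary 2.** *Let $\eta$ be the entropy.*

*(a) For $q>0$, the largest constant $c$ such that $H_\mu\ge cf_\mu$ for all $N$ and $\mu$ is*

$$c=2(1-q)+q\,\frac{L(1+\lambda)-L(\lambda)}{\lambda}>2 .$$

*For $q=0$, the equality $\Phi(f)=2f$ holds exactly when $f\le p/(1+p)$.*

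*(b) For all $N$ and $\mu$,*

$$H_\mu\ge\log\frac1{1-f_\mu}+\kappa f_\mu ,$$

*and $\kappa$ cannot be increased. For the symmetric channel, $\kappa=2p\log\frac{1-p}p$.*

*(c) If $f\in(0,1)$ is fixed and $p\to0$, with $q\le p$, then*

$$\Phi(f)\to(1-f)\,\mathsf EL(1+K)>2f,$$

*where $K$ has the Poisson distribution with mean $f/(1-f)$.*

Proof. (a) Since $e_0=0$ and $\Phi$ is convex, the best constant is the slope $e_1/t$ of the first side. Here $e_1=2p+(1-p)\big(L(1+\lambda)-L(\lambda)\big)$, which gives the formula. The function $L(1+z)-L(z)$ is strictly concave and agrees with $2z$ at $z=0,1$, so $c>2$.

For $q=0$ we have $t=p$, $e_1=2t$ and $e_2=4p(1-p)+p^2L(3)>4t$. The polygon therefore follows the line $2f$ up to $f_1=p/(1+p)$ and lies strictly above it afterwards.

(b) Put $T_k=(1+U_1+\dots+U_k)/(1+kt)$, so that $\mathsf ET_k=1$. By (6),

$$\Phi(f_k)=\log\frac1{1-f_k}+\kappa f_k+\mathsf EL(T_k).$$

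Convexity of $L$ and the inequality $\ln z\le z-1$ give $0\le\mathsf EL(T_k)\le\operatorname{Var}T_k/\ln2$. So the asserted bound holds at the vertices. Being convex, it also lies below the sides. Since $\operatorname{Var}T_k\to0$ and $f_k\to1$, the distributions $\mu_k$ exclude any larger constant.

(c) Put $m=f/(1-f)$, and choose $k$ with $kt\le m<(k+1)t$. Then $\Phi(f)/(1-f)$ lies between $e_k$ and $e_{k+1}$, and

$$e_k=\mathsf EL(1+U_1+\dots+U_k)+kt\kappa .$$

As $p\to0$, we have $kp\to m$ and $k\lambda\to0$. Also $\kappa\to0$, since $\lambda\ge q^2$. Thus $U_1+\dots+U_k$ converges in distribution to $K$, with bounded second moments. It follows that $e_k$, and likewise $e_{k+1}$, tends to $\mathsf EL(1+K)$. Finally, $L(1+j)\ge2j$ for integers $j\ge0$, strictly for $j\ge2$, q.e.d.

**Corollary 3.** *Fix the channel (1) and a list size $\ell$. If the minimum probability of error with lists of size $\ell$ tends to zero along a sequence of input distributions, then*

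$$\limsup f_\mu\le\frac{(\ell-1)t}{1+(\ell-1)t},$$

*and this value is attained.*

Proof. For the list error we have $e_0=\dots=e_{\ell-1}=0$ and $e_\ell=\mathsf E\min(U_1,\dots,U_\ell)\ge p^\ell>0$. So the convex function $\Phi$ vanishes up to $f_{\ell-1}$ and increases strictly afterwards. The bound follows from the theorem, and $\mu_{\ell-1}$ attains it, q.e.d.

For an unrestricted channel the corresponding value is $1-1/\ell$. For the symmetric channel and $\ell=2$, Corollary 3 replaces $\frac12$ by $p$.

For the symmetric channel, the constant in Corollary 2(a) is also best among codes with equally probable words. Indeed, the code $\{00,11\}$ has the same error $p$ and the same entropy $2h(p)-h(2p(1-p))$ as $\mu_1$, where $h$ is the binary entropy. We have not determined the whole curve for equally probable words, for a fixed length $N$, or for channels with more than two input or output letters.

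## References

[1] L. Baladová: Minimum of average conditional entropy for given minimum probability of error. Kybernetika 2 (1966), 416–422.

[2] V. A. Kovalevskij: The problem of character recognition from the point of view of mathematical statistics. In: Character Readers and Pattern Recognition. Spartan, New York 1968, 3–30 (Russian original 1965).

[3] D. L. Tebbe, S. J. Dwyer: Uncertainty and the probability of error. IEEE Trans. Inform. Theory 14 (1968), 516–518.

[4] M. Feder, N. Merhav: Relations between entropy and error probability. IEEE Trans. Inform. Theory 40 (1994), 259–266.

[5] D. Morales, I. Vajda: Generalized information criteria for Bayes decisions. Kybernetika 48 (2012), 714–749.

[6] I. Sason, S. Verdú: Arimoto–Rényi conditional entropy and Bayesian M-ary hypothesis testing. IEEE Trans. Inform. Theory 64 (2018), 4–25.

[7] G. G. Lorentz: An inequality for rearrangements. Amer. Math. Monthly 60 (1953), 176–179.

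[8] P. Frankl: On the trace of finite sets. J. Combin. Theory Ser. A 34 (1983), 41–45.
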